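# Zeros of the moments of the characteristic polynomial in the β ensembles of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue integral of a β ensemble with a complex weight $W$ is shown not to vanish, for any $\beta>0$ and any matrix size $n$, provided that $W$ decays sufficiently, is holomorphic and zero-free in a strip around the line of integration, and the flow of $W'/W$ maps this strip into itself. For the gaussian, Laguerre and Jacobi weights this confines the non-real zeros of the moment of order $m>0$ of the characteristic polynomial to an explicit strip, parabola and ellipse. For the gaussian weight and a positive integer $m$, the moment is itself the characteristic polynomial of $\sqrt{\beta/2}\,X+iY$. Here $X$ and $Y$ are real symmetric $nm\times nm$ matrices, independent of $\beta$, whose eigenvalues are zeros of Hermite polynomials. Its zeros therefore lie in a rectangle. When it is continued to $\beta<0$, they are simple and purely imaginary.

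## 1. Introduction

Let $A$ be an $n\times n$ random matrix whose eigenvalues ${\bf y}=(y_1,\dots,y_n)$ have a density proportional to $|\Delta_n({\bf y})|^\beta\prod_jw(y_j)$, where $\Delta_n({\bf y})=\prod_{j<k}(y_k-y_j)$. The orthogonal, unitary and symplectic ensembles have $\beta=1,2,4$; we allow any $\beta>0$. Put

$$I_\beta(n,m;x):=\int|\Delta_n({\bf y})|^\beta\prod_{j=1}^n\big[(x-y_j)^mw(y_j)\,dy_j\big] \tag{1.1}$$

$$M_\beta(n,m;x):=\langle\det(xI-A)^m\rangle=\frac{I_\beta(n,m;x)}{I_\beta(n,0;x)}. \tag{1.2}$$

For a positive integer $m$ this is a monic polynomial of degree $nm$. For other real $m$ we take $x$ non-real and use the principal branch of each factor.

Mehta and Normand [1] expressed these moments through determinants and pfaffians. For the gaussian weight they conjectured a duality exchanging $(n,m,\beta)$ with $(m,n,4/\beta)$, which was proved by Desrosiers [2]. They also raised the question of the zeros in $x$, with the Riemann zeta function in mind. We claim no link with that function. Our subject is where the zeros lie.

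Most of what is known concerns $\beta=2$. The moment is then a wronskian of orthogonal polynomials, whose real zeros were counted by Karlin and Szegő [3]. For the gaussian weight it is a generalized Hermite polynomial. Clarkson [4] found numerically that its zeros form a nearly rectangular $n\times m$ array, and this array has been described in the limit of large degree [5]. For general $\beta$ and the classical weights there are asymptotic formulas as $n\to\infty$ with $m$ fixed [6].

For non-real $x$ the weight in (1.1) is complex, so one has to exclude the complete cancellation of an oscillating $n$-fold integral. We know of two results of this kind for general $\beta$. One is for large $n$ and complex potentials with one cut [7]. The other is for weights whose phase is constant on each of three intervals [8].

We give a condition on the weight which excludes cancellation for every $n$ and every $\beta>0$ (Theorem 1). It yields zero-free regions for the moments with a strictly convex polynomial potential or a classical weight (Theorem 2). It also applies to their limit at the edge of the spectrum and to matrix models with a complex coupling.

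For $w(y)=e^{-y^2/2}$ and a positive integer $m$ we obtain more (Theorem 3). Let $He_k(x)=e^{-\partial_x^2/2}x^k$ be the monic Hermite polynomial. There are real symmetric matrices $X$ and $Y$, depending only on $n$ and $m$, such that for all $\beta$

$$M_\beta(n,m;x)=\det\big(xI-\sqrt{\beta/2}\,X-iY\big) \tag{1.3}$$

$$\det(xI-X)=He_n(x)^m,\qquad \det(xI-Y)=He_m(x)^n. \tag{1.4}$$

A rectangle containing the zeros is thus present at every finite size and every $\beta>0$, and the duality amounts to exchanging $X$ and $Y$.

Both proofs use the fact that the repulsion of eigenvalues, continued to the complex plane, draws their imaginary parts together. This is a classical property of the backward heat flow [9]. The invariant strip of Theorem 1 is suggested by the complex Langevin method, where it serves as a criterion for the correctness of simulations [10]. The splitting of a semigroup used in section 3.1 goes back to Borcea, Brändén and Liggett. Liu and Zhang have applied it to the closely related Laplace–Beltrami operator at Jack parameter $-1$ [11].

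## 2. Zero-free regions for $I_\beta(n,m;x)$

### 2.1 Complex weights for which the integral cannot vanish

Let $S=\{y:\ c_-<\operatorname{Im}y<c_+\}$ with $c_-$ finite. We treat two cases together:

(a) $\sigma(y)=y$, and $S$ is a strip or a half-plane ($c_+=\infty$);

(b) $\sigma(y)=2\sinh(y/2)$, and $c_+-c_-\le\pi$.

Case (b) serves for eigenvalues $u_j=e^{y_j}$ on a half-line, since

$$\Delta_n({\bf u})=\prod_{j<k}\sigma(y_k-y_j)\prod_je^{(n-1)y_j/2}. \tag{2.1.1}$$

Write $S_\delta$ for the set of points of $S$ at distance at least $\delta$ from $\partial S$. Let $\Gamma\subset S_\delta$, for some $\delta>0$, be the graph over the real axis of a smooth function with bounded derivative. Let $W$ be holomorphic and zero-free on $S$, and put $v=W'/W$. Define

$$L(f):=n!\int f({\bf y})\prod_{j<k}\sigma(y_k-y_j)^\beta\prod_{j=1}^n\big[W(y_j)\,dy_j\big] \tag{2.1.2}$$

where $y_j\in\Gamma$ and $\operatorname{Re}y_1<\dots<\operatorname{Re}y_n$. Each $\sigma(y_k-y_j)$ then has positive real part, and the powers are principal. Let $\mathcal H$ be the space of bounded symmetric holomorphic functions on $S^n$, with the supremum norm.

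**Theorem 1.** *Let $\beta>0$ and $n\ge1$. Suppose that*

*(H1) the integral (2.1.2) converges absolutely for $f=1+\sum_j(|y_j|+|v(y_j)|)$;*

*(H2) every solution of $dy/dt=v(y)$ starting in $S$ exists and remains in $S$ for all $t\ge0$.*

*Then*

$$|L(f)|\le|L(1)|\,\|f\|\qquad\text{for all } f\in\mathcal H. \tag{2.1.3}$$

*If moreover $S$ has finite width and $\Gamma$ is a horizontal line, then $L(1)\ne0$.*

The proof uses three operators on symmetric functions:

$$N:=\frac12\sum_j\partial_j^2,\qquad C:=\sum_{j<k}\frac{\sigma'}{\sigma}(y_j-y_k)\,(\partial_j-\partial_k),\qquad T:=\sum_jv(y_j)\,\partial_j. \tag{2.1.4}$$

For $f\in\mathcal H$, Cauchy's estimates bound every derivative of $f$ on $S_\delta^n$. Since $(\partial_j-\partial_k)f$ vanishes for $y_j=y_k$, the function $Cf$ is holomorphic on $S^n$ and bounded on $S_\delta^n$.

#### 2.1.1 The flow of the repulsion

For ${\bf y}\in S^n$ put $p(z)=\prod_j\sigma(z-y_j)$. Let $\Phi_t({\bf y})$ be the unordered list of the $n$ zeros of $e^{-t\partial_z^2/2}p$. In case (b), $p$ is a combination of the $e^{(n/2-k)z}$, $0\le k\le n$, and the zeros are taken modulo $2\pi i$.

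**Lemma.** *For $t\ge0$ the imaginary parts of $\Phi_t({\bf y})$ lie between the smallest and the largest of the $\operatorname{Im}y_j$. If $f$ is symmetric and holomorphic on $S^n$, then so is $f\circ\Phi_t$, and*

$$\partial_t(f\circ\Phi_t)=(Cf)\circ\Phi_t. \tag{2.1.5}$$

*Proof.* We have $e^{-t\partial^2/2}=\lim_{k\to\infty}(1-t\partial^2/2k)^k$. For the first assertion it is therefore enough to show that $1+c\,\partial$, with $c$ real and $|c|<2/n$, keeps the zeros in any open horizontal strip containing them (of width at most $\pi$ in case (b)).

In case (a), for $z$ outside the strip, the terms of $p'/p=\sum_j(z-y_j)^{-1}$ have imaginary parts of one strict sign. Hence $1+cp'/p\ne0$.

In case (b) we may take the width to be $\pi$, a narrower strip being the intersection of two such strips. The $u_j=e^{y_j}$ then lie in an open half-plane $P$ with $0\in\partial P$. With $u=e^z$,

$$\frac{p'(z)}{p(z)}=\sum_j\frac{u}{u-u_j}-\frac n2 .$$

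If $u\notin P$, the map $\zeta\mapsto u/(u-\zeta)$ sends $P$ onto an open disc or half-plane with $0$ and $1$ on its boundary. This set is convex, and any real point of it lies in $(0,1)$. So if $p'/p$ is real it lies in $(-n/2,n/2)$, and again $1+cp'/p\neq0$.

A simple zero $y_j$ moves with velocity $p''(y_j)/2p'(y_j)=\sum_{k\ne j}(\sigma'/\sigma)(y_j-y_k)$. This gives holomorphy and (2.1.5) where the zeros are distinct. Since $f\circ\Phi_t$ is continuous, Riemann's extension theorem gives them everywhere. ∎

#### 2.1.2 Integration by parts

Let $\rho=\prod_{j<k}\sigma(y_k-y_j)^\beta\prod_jW(y_j)$. Then $\sum_j\partial_j(\rho\,\partial_jf)=\rho\,(2N+\beta C+T)f$. Multiply by $\prod_j\chi(\operatorname{Re}y_j/R)$, where $\chi$ is smooth, compactly supported and equal to $1$ near $0$, and integrate the $j$-th term by parts in $y_j$.

There are no boundary terms, because $\rho$ vanishes when two variables meet. The terms containing $\chi'$ are $O(1/R)$. Letting $R\to\infty$ and using (H1), we get

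$$L\big((2N+\beta C+T)f\big)=0,\qquad f\in\mathcal H. \tag{2.1.6}$$

#### 2.1.3 The extremal function

We first add a small drift pointing strictly into $S$.

- If $S$ is a strip, let $U(y)=-(y-y_0)^2/2$ with $y_0$ on its middle line. The flow of $U'$ is $\theta_t(y)=y_0+e^{-t}(y-y_0)$.
- If $S$ is a half-plane, let $U(y)=iy$. The flow of $U'$ is $\theta_t(y)=y+it$.

In both cases $\theta_t(S)\subset S_{c_1t}$ for $0<t\le1$, with some $c_1>0$. For $0<\varepsilon\le1$ let $L_\varepsilon$ be the functional (2.1.2) with weight $We^{\varepsilon U}$. The factors $e^{\varepsilon U}$ are uniformly bounded on $S$, so by dominated convergence it suffices to prove (2.1.3) for each $L_\varepsilon$. With $D=\sum_jU'(y_j)\partial_j$, equation (2.1.6) becomes

$$L_\varepsilon\big((2N+\beta C+T+\varepsilon D)f\big)=0. \tag{2.1.7}$$

Let $\lambda$ be the norm of $L_\varepsilon$ on $\mathcal H$. By Montel's theorem and dominated convergence there is $f\in\mathcal H$ with $\|f\|\le1$ and $L_\varepsilon(f)=\lambda$. Every family $f_t$ in the unit ball of $\mathcal H$ then satisfies

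$$\operatorname{Re}L_\varepsilon\big((f_t-f)/t\big)\le0,\qquad t>0. \tag{2.1.8}$$

Let $\varphi_t$ be the flow of $v$, acting on each variable. By the invariance of $S$ under real translations, the Lemma and (H2), the three families

$$2^{-n}\sum_{\pm}f(y_1\pm\sqrt t,\dots,y_n\pm\sqrt t),\qquad f\circ\Phi_t,\qquad f\circ\varphi_t$$

lie in the unit ball. As $t\downarrow0$ their difference quotients tend to $Nf$, $Cf$ and $Tf$. On $\Gamma^n$ the first two quotients are uniformly bounded. The third is at most $\delta^{-1}\sum_j|v(y_j)|$, by Cauchy's estimate and the identity $\partial_t(f\circ\varphi_t)=T(f\circ\varphi_t)$.

We may therefore pass to the limit in (2.1.8). The real parts of $L_\varepsilon(Nf)$, $L_\varepsilon(Cf)$ and $L_\varepsilon(Tf)$ are all non-positive, and (2.1.7) gives

$$\operatorname{Re}L_\varepsilon(Df)\ge0. \tag{2.1.9}$$

If $f$ is constant, then $\lambda\le|L_\varepsilon(1)|$, as required. Suppose that $f$ is not constant. We show that $\lambda=0$, which also gives the required inequality.

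Let $\psi$ map $S$ conformally onto the unit disc. Its derivative is bounded: $|\psi'(y)|$ is comparable to $e^{-\pi|\operatorname{Re}y|/(c_+-c_-)}$ for a strip, and to $(1+|y|)^{-2}$ for a half-plane. Schwarz's lemma, in the polydisc and in a disc centred at $y$, gives

$$1-|f({\bf y})|\ge c\,\min_j\big(1-|\psi(y_j)|\big),\qquad 1-|\psi(y)|^2\ge|\psi'(y)|\operatorname{dist}(y,\partial S)$$

with $c>0$. Hence for some $c_2>0$, all ${\bf y}\in S^n$ and $0<t\le1$,

$$1-|f(\theta_t{\bf y})|\ge c_2\,t\prod_j|\psi'(\theta_ty_j)|. \tag{2.1.10}$$

Take $h\in\mathcal H$ with $|h|\le c_2\prod_j|\psi'(y_j)|$. By (2.1.10) the family $(f+th)\circ\theta_t$ lies in the unit ball. Its difference quotient tends to $Df+h$ and is $O(1+\sum_j|y_j|)$ on $\Gamma^n$. So (2.1.8) and (2.1.9) give $\operatorname{Re}L_\varepsilon(h)\le0$. As $h$ may be multiplied by any phase, $L_\varepsilon(h)=0$. By linearity this holds whenever $h=O(\prod_j|\psi'(y_j)|)$.

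Apply this to $h=f\prod_jk_\eta(y_j)$, where $k_\eta(y)=e^{-\eta y^2}$ for a strip and $k_\eta(y)=(1-i\eta(y-ic_-))^{-2}$ for a half-plane. Letting $\eta\downarrow0$ gives $\lambda=L_\varepsilon(f)=0$. This proves (2.1.3).

Finally let $S$ have finite width, let $\Gamma=\mathbb R+ic$, and suppose that $L(1)=0$. By (2.1.3), $L$ vanishes on the symmetrization of $e^{i{\bf k}\cdot{\bf y}}$ for every ${\bf k}\in\mathbb R^n$. The non-zero integrable function $\prod_{j<k}|\sigma(r_k-r_j)|^\beta\prod_jW(r_j+ic)$ on $\mathbb R^n$ then has zero Fourier transform, which is impossible. ∎

### 2.2 Application to the moments

**Theorem 2.** *Let $\beta>0$, $n\ge1$, let $m$ be real, and let $x$ be a non-real zero of $I_\beta(n,m;x)$.*

*(i) Let $w=e^{-V}$, with $V$ a real polynomial and $V''>0$ on $\mathbb R$. There are $c,\kappa>0$ such that $\operatorname{Im}V'\ge\kappa$ on $\mathbb R+ic$, and for any such pair*

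$$|\operatorname{Im}x|\le c+|m|/\kappa. \tag{2.2.1}$$

*For $w(y)=e^{-y^2/2}$ one must have $m>0$ and $|\operatorname{Im}x|\le2\sqrt m$.*

*(ii) If $w(y)=y^{a-1}e^{-y}$ on $(0,\infty)$, with $a>0$ and $m>0$, then*

$$|\operatorname{Im}\sqrt x|\le\sqrt m. \tag{2.2.2}$$

*(iii) If $w(y)=y^{a-1}(1-y)^{b-1}$ on $(0,1)$, with $a,b>0$ and $m>0$, then*

$$|x|+|x-1|\le1+\frac{2m}{a+b+(n-1)\beta}. \tag{2.2.3}$$

By conjugation we may take $\operatorname{Im}x>0$. In each case we suppose that $x$ violates the conclusion, and apply Theorem 1 with $\Gamma=\mathbb R$. Condition (H1) is evident each time. The field $v$ will be holomorphic on the closed strip. So (H2) follows once $v$ points strictly inwards on both boundary lines and no solution reaches infinity in finite time.

#### 2.2.1 The case of a convex polynomial

For real $r$,

$$c^{-1}\operatorname{Im}V'(r+ic)=V''(r)-\frac{c^2}{6}V^{(4)}(r)+\dots$$

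The ratios $V^{(k)}/V''$, $k\ge2$, are bounded on $\mathbb R$. So for small $c$ the right side is at least $\frac12\min V''>0$, and $c,\kappa$ exist.

Take case (a) with $S=\{|\operatorname{Im}y|<c\}$ and $W=(x-y)^me^{-V}$. Then

$$v(y)=-V'(y)+\frac m{y-x}. \tag{2.2.4}$$

If $\operatorname{Im}x>c+|m|/\kappa$, the last term has modulus less than $\kappa$ on the closed strip, so $v$ points inwards. For large $|\operatorname{Re}y|$ the signs of $\operatorname{Re}v$ and $\operatorname{Re}y$ are opposite, so no solution escapes. This proves (2.2.1).

For the gaussian weight and $m>0$, take $c=\kappa=\sqrt m$. For $m<0$, the field (2.2.4) points into the strip $-\sqrt{|m|}<\operatorname{Im}y<\frac12\operatorname{Im}x$ for every $x$ in the upper half-plane, so there is no non-real zero.

#### 2.2.2 The Laguerre case

Call the eigenvalues $u_j=e^{y_j}$ and put $a'=a+(n-1)\beta/2$. By (2.1.1) we are in case (b), with

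$$W=(x-u)^mu^{a'}e^{-u},\qquad v=a'-u+\frac{mu}{u-x}.$$

Let $\alpha=\arg x\in(0,\pi)$, and take the strip

$$(\alpha-\pi)/2<\operatorname{Im}y<\alpha/2. \tag{2.2.5}$$

On the line $\operatorname{Im}y=\vartheta$,

$$\operatorname{Im}v=|u|\left[-\sin\vartheta+\frac{m|x|\sin(\alpha-\vartheta)}{|u-x|^2}\right].$$

On the lower line both terms are positive. On the upper line $|u-x|^2\ge|x|^2\sin^2(\alpha/2)=|x|(\operatorname{Im}\sqrt x)^2$, so $\operatorname{Im}v<0$ there when $\operatorname{Im}\sqrt x>\sqrt m$.

In the strip $v+u$ is bounded and $\operatorname{Re}u>0$. Thus $\operatorname{Re}v$ is bounded above. Along a solution $u$, and with it $v$, therefore stays bounded on finite time intervals. This proves (2.2.2).

#### 2.2.3 The Jacobi case

Write the eigenvalues as $u_j/(1+u_j)$ with $u_j=e^{y_j}$. Put $\xi=x/(1-x)$ and $K=a+b+(n-1)\beta+m$. Up to a non-zero constant the weight is $W=(\xi-u)^mu^{a'}(1+u)^{-K}$, so that

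$$v=a'-\frac{Ku}{1+u}+\frac{mu}{u-\xi}.$$

Take the strip (2.2.5) with $\alpha=\arg\xi\in(0,\pi)$. The field $v$ is bounded there. With $q=|\xi|$,

$$\operatorname{Im}v=|u|\left[-\frac{K\sin\vartheta}{|1+u|^2}+\frac{mq\sin(\alpha-\vartheta)}{|u-\xi|^2}\right].$$

This is positive on the lower line. On the upper line, with $r=|u|$, it is negative if

$$K|u-\xi|^2-mq|1+u|^2=(K-mq)r^2-2(K+m)q\,r\cos\tfrac\alpha2+q(Kq-m)>0. \tag{2.2.6}$$

The discriminant of this expression in $r$ is

$$4q\big[Km(1+q)^2-(K+m)^2q\sin^2\tfrac\alpha2\big].$$

If it is negative, then $K-mq$ and $Kq-m$ have the same sign. Their sum $(K-m)(1+q)$ is positive, so (2.2.6) holds for all $r$.

Put $E=|x|+|x-1|=(1+q)/|1+\xi|$. Then $1-E^{-2}=4q\sin^2(\alpha/2)/(1+q)^2$. So the discriminant is negative exactly when $E>(K+m)/(K-m)$, which is the negation of (2.2.3). ∎

### 2.3 Two other complex weights

#### 2.3.1 The edge of the spectrum

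Let $\mathcal K_\beta(n;x)$ be the integral $L(1)$ of case (a), with $W(y)=e^{i(y^3/3+xy)}$, taken along the hyperbola $\{r+i\sqrt{1+r^2/3}:r\in\mathbb R\}$. It is entire in $x$. Up to normalization, $\mathcal K_{4/\beta}(m;x)$ is the soft edge limit of the $m$-th gaussian moment [6]. We show that for all $\beta>0$ and $n\ge1$

$$\mathcal K_\beta(n;x)\ne0\qquad\text{if } x\neq0,\ |\arg x|<2\pi/3. \tag{2.3.1}$$

At $\beta=2$ the integral is a tau function of the second Painlevé equation, for which asymptotic zero-free regions are given in [12].

First, $\mathcal K_\beta$ is not identically zero. The integrand is a holomorphic form which vanishes where two variables meet. So for $x>0$ the hyperbola can be flattened and moved to $\mathbb R+i\sqrt x$, giving

$$\mathcal K_\beta(n;x)=e^{-2nx^{3/2}/3}\int_{\mathbb R^n}|\Delta_n({\bf r})|^\beta\prod_je^{-\sqrt x\,r_j^2+ir_j^3/3}\,dr_j.$$

After rescaling the $r_j$ by $x^{-1/4}$, dominated convergence shows that this is non-zero for large $x$.

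Given $x$ as in (2.3.1), choose $|\vartheta|<\pi/6$ with $\operatorname{Re}(e^{i\vartheta}x)>0$, and substitute $y=e^{i\vartheta}z$. The contour becomes a graph of bounded slope in the upper half-plane, and

$$v(z)=i\big(e^{3i\vartheta}z^2+e^{i\vartheta}x\big).$$

Take $S=\{\operatorname{Im}z>-c\}$. On its boundary $\operatorname{Im}v\ge\operatorname{Re}(e^{i\vartheta}x)-c^2/\cos3\vartheta$, which is positive for small $c>0$.

Along a solution, $\zeta=-1/(z+ic)$ has positive imaginary part and satisfies $d\zeta/dt=ie^{3i\vartheta}+O(\zeta)$. Its imaginary part increases near $\zeta=0$, so $z$ cannot reach infinity. Thus (2.1.3) applies.

If $\mathcal K_\beta(n;x)=0$, then taking $f=e^{ik\sum z_j}$ gives $\mathcal K_\beta(n;x+ke^{-i\vartheta})=0$ for all $k\ge0$. This is impossible for a non-zero entire function, and (2.3.1) follows.

#### 2.3.2 A complex coupling constant

For $a>0$, $g>0$ and an integer $p\ge2$ let

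$$Z(g):=\int_{(0,\infty)^n}|\Delta_n({\bf u})|^\beta\prod_j\big[u_j^{a-1}e^{-u_j-gu_j^p}\,du_j\big].$$

Turning the rays of integration to $\arg u=-(\arg g)/2p$ continues $Z$ analytically to the plane cut along $(-\infty,0]$. We show that for all $\beta>0$ and $n\ge1$

$$Z(g)\ne0\qquad\text{on the whole cut plane.} \tag{2.3.2}$$

For comparison, the loop vertex expansion gives zero-free domains for complex matrices at small coupling, and at large coupling when $p=2$ [13].

By conjugation we may take $\phi=\arg g\in(0,\pi)$. Use case (b) with the strip $-\phi/p<\operatorname{Im}y<0$ and its middle line as $\Gamma$. Then $v=a'-u-pgu^p$. On the upper line $u$ is positive and $\operatorname{Im}v<0$. On the lower line $gu^p$ is positive and $\operatorname{Im}v>0$.

The field is bounded as $u\to0$. As $u\to\infty$, the variable $\zeta=u^{-p}$ satisfies $d\zeta/dt=p^2g+o(1)$. So the positive quantity $\operatorname{Re}(e^{-i\phi/2}\zeta)$ increases near $\zeta=0$, and no solution escapes. Theorem 1 gives (2.3.2).

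## 3. The gaussian weight

Now let $w(y)=e^{-y^2/2}$ and let $m$ be a positive integer. The operators $N$ and $C$ are those of case (a). They act on symmetric polynomials, lower the degree by two, and commute with translations along ${\bf 1}=(1,\dots,1)$.

The integration by parts of section 2.1.2 applies to polynomials. For $f$ symmetric and homogeneous of degree $k$ it gives $k\langle f\rangle=\langle(2N+\beta C)f\rangle$. By iteration,

$$\langle f\rangle=\big(e^{N+\beta C/2}f\big)(0). \tag{3.1}$$

Let $f_x({\bf y})=\prod_j(x-y_j)^m$. Fix ${\bf d}\in\mathbb R^n$ and define

$$F(x,s,t):=\big(e^{s^2C-t^2N}f_x\big)(s{\bf d}),\qquad M^{\bf d}_\beta(n,m;x):=F\big(x,\sqrt{\beta/2},\,i\big). \tag{3.2}$$

The polynomial $F$ is real, homogeneous of degree $nm$, and monic in $x$. For ${\bf d}=0$, equation (3.1) shows that $M^{\bf d}_\beta=M_\beta$. This is a polynomial in $\beta$, and so has a meaning for negative $\beta$ too.

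A general ${\bf d}$ is an external source. For $\beta=1,2,4$ the operator $2N+\beta C$ is the radial part of the laplacian on matrices [14]. So $M_\beta^{\bf d}=\langle\det(xI-B-A)^m\rangle$, where $B$ is a fixed matrix of the same symmetry type with eigenvalues $\sqrt{\beta/2}\,d_j$. In the quaternion case each double eigenvalue is counted once.

**Theorem 3.** *Let $n,m$ be positive integers and ${\bf d}\in\mathbb R^n$.*

*(i) There are real symmetric $nm\times nm$ matrices $X,Y$ such that*

$$F(x,s,t)=\det(xI-sX-tY). \tag{3.3}$$

*For ${\bf d}=0$ they satisfy (1.3) and (1.4).*

*(ii) Let $\beta>0$. Denote by $z_k$ the zeros of $M^{\bf d}_\beta(n,m;x)$, by $\xi_j$ the zeros of the first moment $M^{\bf d}_\beta(n,1;x)$, which are real, and by $\eta_l$ the zeros of $He_m$. For every convex function $\phi$ on $\mathbb R$,*

$$\sum_{k=1}^{nm}\phi(\operatorname{Re}z_k)\le m\sum_{j=1}^n\phi(\xi_j),\qquad\sum_{k=1}^{nm}\phi(\operatorname{Im}z_k)\le n\sum_{l=1}^m\phi(\eta_l). \tag{3.4}$$

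*In particular*

$$\min_j\xi_j\le\operatorname{Re}z_k\le\max_j\xi_j,\qquad|\operatorname{Im}z_k|\le\max_l\eta_l. \tag{3.5}$$

*(iii) For ${\bf d}=0$ and $\beta<0$, all $nm$ zeros of $M_\beta(n,m;x)$ are simple and purely imaginary.*

### 3.1 The zeros are real when $s$ and $t$ are real

Call a polynomial in ${\bf y}$ *stable* if it has no zero with all $\operatorname{Im}y_j>0$. By Hurwitz's theorem, a non-zero limit of stable polynomials of bounded degree is stable. The limits in this section are non-zero because the terms of highest degree never change.

Let $\tau\ge0$. By (2.1.5), $e^{\tau C}f=f\circ\Phi_\tau$ for a symmetric polynomial $f$. So $e^{\tau C}$ preserves stability, by the Lemma.

The operators $1+c\,\partial_j$ with $c$ real also preserve stability, by the argument for case (a) of the Lemma with the other variables fixed. Hence so does $e^{-\tau\partial_j^2/2}$, and so does $e^{-\tau N}$.

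On the finite dimensional space of symmetric polynomials of degree at most $nm$ one has

$$e^{s^2C-t^2N}=\lim_{k\to\infty}\big(e^{s^2C/k}e^{-t^2N/k}\big)^k .$$

It follows that for real $s,t$ the polynomial

$$G:=e^{s^2C-t^2N}\prod_jy_j^m \tag{3.6}$$

is stable. By translation invariance $F(x,s,t)=(-1)^{nm}G(s{\bf d}-x{\bf 1})$, which is non-zero for $\operatorname{Im}x<0$. As $F$ is real, all its zeros in $x$ are real.

### 3.2 The matrices $X$ and $Y$

We use the theorem of Helton and Vinnikov, in the form given by Lewis, Parrilo and Ramana [15]. Let $F(x,s,t)$ be a real homogeneous polynomial of degree $k$ with $F(1,0,0)=1$, whose zeros in $x$ are real for all real $s,t$. Then $F=\det(xI-sX-tY)$ for some real symmetric $k\times k$ matrices $X,Y$. By section 3.1 this gives (3.3).

To find their eigenvalues, let $p=\prod_j(x-y_j)$. Then $Np=0$ and $Cp=-\frac12\partial_x^2p$. So for $m=1$ the polynomial $F$ does not depend on $t$, and equals

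$$P(x,s):=e^{-s^2\partial_x^2/2}\prod_j(x-sd_j).$$

Since $C$ is a derivation, $e^{s^2C}$ is multiplicative. Also $e^{-t^2N}$ acts on each variable separately. Hence for any $m$

$$\det(xI-sX)=F(x,s,0)=P(x,s)^m,\qquad\det(xI-Y)=F(x,0,1)=He_m(x)^n. \tag{3.7}$$

For ${\bf d}=0$ one has $P(x,1)=He_n(x)$. This proves (i).

Now put $s=\sqrt{\beta/2}>0$. Choose an orthonormal basis $e_k$ of $\mathbb C^{nm}$ in which $sX+iY$ is triangular. The diagonal entries are the $z_k$, so

$$\operatorname{Re}z_k=e_k^*(sX)e_k,\qquad\operatorname{Im}z_k=e_k^*Ye_k.$$

By Jensen's inequality $\phi(e_k^*Ye_k)\le e_k^*\phi(Y)e_k$, and likewise for $sX$. Summing over $k$ and using (3.7) gives (3.4). Taking for $\phi$ the distance to an interval gives (3.5). This proves (ii).

### 3.3 Simplicity of the zeros

Let ${\bf d}=0$ and $\beta<0$. By homogeneity $M_\beta(n,m;x)=i^{nm}F(-ix,\sqrt{|\beta|/2},1)$, so the zeros are purely imaginary. It remains to show that $g(z):=G(z{\bf 1})$ has simple zeros when $s,t$ are real and non-zero. For $n=1$ it is a rescaled Hermite polynomial, so let $n\ge2$.

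Suppose that $z_0$, necessarily real, is a zero of order $r\ge2$. Let $h$ be the non-zero homogeneous part of lowest degree of $G(z_0{\bf 1}+{\bf y})$. It is symmetric, and it is stable, being a limit of rescalings of $G$. In particular $h(i{\bf 1})\neq0$. So $h({\bf 1})\ne0$, and $h$ has degree $r$.

Put $\Lambda=s^2C-t^2N$. The $k$-th term of the exponential series in (3.6) is homogeneous of degree $nm-2k$. Hence

$$2(\Lambda G)(z{\bf 1})=nm\,g(z)-zg'(z).$$

The right side vanishes at $z_0$ to order at least $r-1$. The coefficient of $(z-z_0)^{r-2}$ on the left therefore vanishes, that is,

$$(\Lambda h)({\bf 1})=0. \tag{3.8}$$

Normalize $h({\bf 1})=1$, and set $\mu=\partial_1^2h({\bf 1})$, $\nu=\partial_1\partial_2h({\bf 1})$. By symmetry and Euler's relation,

$$(\Lambda h)({\bf 1})=-s^2\binom n2(\nu-\mu)-\frac{nt^2}2\,\mu,\qquad n\mu+n(n-1)\nu=r(r-1). \tag{3.9}$$

For a real vector ${\bf a}$ and non-real $u$ we have $h({\bf 1}+u{\bf a})=u^rh({\bf a}+u^{-1}{\bf 1})\neq0$, by stability and homogeneity. So the polynomial $u\mapsto h({\bf 1}+u{\bf a})$ has only real zeros. We use two choices of ${\bf a}$.

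- For ${\bf a}=(1,0,\dots,0)$ these zeros are negative, since $h({\bf y})=i^{-r}h(i{\bf y})\ne0$ for positive ${\bf y}$. Hence $\mu\ge0$.
- For ${\bf a}=(1,-1,0,\dots,0)$ the polynomial is even, and so is a product of factors $1-c^2u^2$ with $c$ real. Hence $\mu\le\nu$.

Equation (3.8) and the first relation in (3.9) now force $\mu=\nu=0$. This contradicts the second relation, and proves (iii). ∎

As a check, equation (3.24) of [1] reads, with $\gamma=\beta/2$,

$$M_\beta(2,2;x)=x^4+2(1-\gamma)x^2+1+\gamma+\gamma^2.$$

Its zeros are given by $x^2=\gamma-1\pm\sqrt{-3\gamma}$. For $\gamma<0$ these two values are distinct and negative. For $\gamma>0$ one finds $(\operatorname{Re}x)^2\le\gamma$ and $(\operatorname{Im}x)^2\le1$, as (3.5) requires.

## 4. Conclusion

Under conditions (H1) and (H2), the integral of a bounded symmetric holomorphic function against a complex weight obeys the bound (2.1.3) that a positive weight would give. In a strip, the total integral along a horizontal line therefore cannot vanish. For every $\beta>0$ and every $n$, this confines the non-real zeros of the moments to a strip for a strictly convex polynomial potential, equation (2.2.1). For $m>0$ it confines them to a parabola for the Laguerre weight, equation (2.2.2), and to an ellipse for the Jacobi weight, equation (2.2.3). It also gives the zero-free regions (2.3.1) and (2.3.2).

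For the gaussian weight and a positive integer $m$, the moments at all values of $\beta$ come from a single pair of symmetric matrices, equation (3.3). Let $h_k$ be the largest zero of $He_k$. Without a source, the zeros lie in the rectangle

$$|\operatorname{Re}x|\le\sqrt{\beta/2}\;h_n,\qquad|\operatorname{Im}x|\le h_m. \tag{4.1}$$

For given $n$ and $m$, neither $h_n$ nor $h_m$ can be replaced by a smaller constant valid for all $\beta>0$. Indeed, by (1.3) they are approached as $\beta\to\infty$ and as $\beta\to0$ respectively. By Theorem 3(iii) the discriminant of the moment is a non-zero polynomial in $\beta$, so the zeros are simple for all but finitely many $\beta$.

In the notation (3.2) with ${\bf d}=0$, the duality of [1, 2] says that $F$ is unchanged when $(n,s)$ is exchanged with $(m,t)$. So if the pair $(X,Y)$ serves for $(n,m)$, then $(Y,X)$ serves for $(m,n)$.

Our proof shows that $X$ and $Y$ exist but gives no formula for their entries. We also leave open whether the zeros are simple for every $\beta>0$.
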